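\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assume}{Assumption}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfz}{\mathbf{z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bfg}{\mathbf{g}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\al}{\boldsymbol{\alpha}}
\newcommand{\tv}{\boldsymbol{\theta}}
\newcommand{\tvh}{\hat{\boldsymbol{\theta}}}
\newcommand{\tvt}{\tilde{\boldsymbol{\theta}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pd}{\partial}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\bf Parameter estimation and control without persistent excitation for systems with smooth monotone parametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study adaptive control of systems whose uncertainty is a sufficiently smooth function, with positive slope, of a linear functional of the parameters. The state is measured, bounds on the parameters and on the vector field are known, and a bounded control error is assumed to imply a bounded state. We prove that there is a finite-dimensional, locally Lipschitz adaptation algorithm that identifies the parameters exactly, at any prescribed exponential rate, if the regressor is exciting on a single finite interval. The parametrization need not be separable, no derivative is measured, and no partial differential equation has to be solved. With no excitation at all, the signals remain bounded, the parameter error does not increase, and the model mismatch decays exponentially and has an arbitrarily small prescribed $L_1$ bound. We also show that analytic algorithms cannot achieve such identification: for a second-order family of plants with any non-polynomial analytic nonlinearity, every finite-dimensional analytic algorithm fails. Our algorithm has very large dimension, and the positive result is an existence theorem.
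\end{abstract}

{\bf Keywords:} non-separable parametrization, adaptive control, interval excitation, exponential convergence, finite-dimensional estimators

\section{Introduction}

In many models of mechanics, physiology and neural computation the unknown constants sit inside a nonlinearity. A tractable case is that of a monotone function of a linear functional $\al(\bfx,t)^T\tv$ of the parameters. For this case Tyukin, Prokhorov and van Leeuwen \cite{TPL04} gave an algorithm under which both the control error and the parameter error decay exponentially. Their result, Theorem 2 of \cite{TPL04}, has two demanding hypotheses. The regressor $\al$ must be persistently exciting, which fails whenever the controller drives it to zero. In addition, a partial differential relation must be solvable, so that the algorithm can be realized without derivatives of the state.

Later work has gone in two directions. One keeps the nonlinear parametrization and enlarges the class of plants or of algorithms \cite{TPL07,Liu10,Boffi21}. The partial differential equation can be avoided by dynamic scaling \cite{Karagiannis09}. For monotone parametrizations Wang and Kellett \cite{Wang21} avoid it with a filter and a small-gain condition, but they still assume persistent excitation.

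The other direction removes persistent excitation and restricts the parametrization. For linear parametrizations, excitation on one finite interval suffices \cite{Chowdhary10,Parikh15}, and without excitation one obtains exponential convergence on the excited subspace \cite{Marino22,Partial24}. Ortega, Romero and Aranovskiy \cite{Ortega22} prove exponential convergence under interval excitation for monotone {\it separable} regressions $y=\phi^T\mathcal{G}(\tv)$. Separability matters because the past data then reduce to finitely many integrals. An integral such as $\int\tanh(\al^T\tv)\,dt$, viewed as a function of $\tv$, lies in no fixed finite-dimensional space. Non-separable parametrizations are named as an open topic in \cite{Ortega19}.

For non-separable models, learning from stored data gives convergence to a neighborhood of the parameters \cite{DNN25}. Consistency without persistent excitation is known in discrete time \cite{Zhang26}, where no derivative is missing. In continuous time one could recover the derivative by a sliding-mode differentiator \cite{Levant98}, at the price of a discontinuous algorithm. We know of no finite-dimensional Lipschitz algorithm that identifies the parameters of the smooth monotone class exactly from finite excitation.

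Here we prove that such an algorithm exists. For nonlinearities that are sufficiently smooth in the linear functional and locally Lipschitz in state and time, and with known a priori bounds, we remove both demanding hypotheses of \cite{TPL04}. The realizability condition disappears. Persistent excitation is replaced by excitation on one interval, which in general is necessary. The convergence rate can be prescribed, and the guarantees on the control error need no excitation. The idea is to replace the nonlinearity by a polynomial of fixed degree that is {\it exact at the unknown parameter}, although its coefficients are computed from the state of the algorithm. We also prove that the result becomes false if the algorithm is required to be analytic.

Section 2 states the problem and Section 3 gives the algorithm and the theorems. Section 4 contains two examples and Section 5 concludes. All proofs are in the Appendix.

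\section{Problem Formulation}

Consider the plant
\begin{equation}\label{plant}
\dot\bfx=\bff(\bfx,\tv,t)+\bfg(\bfx)u,\qquad \bfx\in\Real^n,\quad u\in\Real .
\end{equation}
The state is measured, and the constant vector $\tv$ belongs to a known bounded set $\Omega_\theta\subset\Real^d$. The control goal is $\psi(\bfx,t)=0$, where $\psi\in C^1$ and $|L_\bfg\psi|$ is bounded away from zero. The functions $\bff,\bfg,\psi$ and the first derivatives of $\psi$ are continuous, and they are bounded for bounded $(\bfx,\tv)$ uniformly in $t\ge0$.

Put $f(\bfx,\tv,t)=L_{\bff}\psi$ and choose $\varphi\in C^1$ with $\varphi(\psi)\psi>0$ for $\psi\ne0$. As in \cite{TPL04} we use the certainty-equivalence control
\begin{equation}\label{control}
u=(L_\bfg\psi)^{-1}\Big(-f(\bfx,\tvh,t)-\varphi(\psi)-\frac{\pd\psi}{\pd t}\Big).
\end{equation}
It leads to the error model
\begin{equation}\label{error}
\dot\psi=-\varphi(\psi)-\tilde f,\qquad \tilde f=f(\bfx,\tvh,t)-f(\bfx,\tv,t).
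\end{equation}
We write $\tvt=\tvh-\tv$. The first assumption is taken from \cite{TPL04}.

\begin{assume}\label{a1}
If $\psi$ is bounded along a solution of (\ref{plant}), then $\bfx$ is bounded along that solution.
\end{assume}

Call a function $h(p,t)$ {\it regular} if, for every $\varrho>0$, it is bounded and Lipschitz on $\{\|p\|\le\varrho\}\times[0,\infty)$. Set $N=2\cdot17^{d+2}$.

\begin{assume}[Smooth Monotone Parametrization]\label{a2}
There are known functions $\sigma(\bfx,\eta,t)\in\Real$ and $\al(\bfx,t)\in\Real^d$ such that
\[
f(\bfx,\tv,t)=\sigma(\bfx,\al(\bfx,t)^T\tv,t).
\]
The functions $\al$ and $\pd_\eta^k\sigma$, $0\le k\le N$, are regular. On each bounded set of $(\bfx,\eta)$ the slope $\pd_\eta\sigma$ has a positive lower bound independent of $t$.
\end{assume}

The growth condition of \cite{TPL04} already forces $f$ to depend on $\tv$ only through $\al^T\tv$, and the exponential convergence of the estimates there also uses a lower bound on the slope. What Assumption \ref{a2} adds is regularity. It does not ask for a global upper bound on the slope.

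Besides $f$, the designer needs to know only a locally bounded function of $\bfx$ that dominates $\|\bff(\bfx,\tv,t)\|$ for all $\tv\in\Omega_\theta$ and $t\geq0$. Otherwise $\bff$ may be unknown, and it need not be monotone in $\tv$.

We look for an algorithm
\begin{equation}\label{class}
\dot\bfz=F(\bfz,\bfx,t),\qquad \tvh=H(\bfz,\bfx,t),
\end{equation}
with finite-dimensional $\bfz$ and regular $F,H$, where $\bfz(0)$ is determined by $\bfx(0)$ and $\tvh(0)$. We also require bounded trajectories. Together these requirements exclude delays, switching, singular gains and gains that grow without bound. The question is how little excitation such an algorithm needs.

\section{Main Results}

Fix a matrix $\Gamma=\Gamma^T>0$, a tolerance $\eps>0$ and a rate $\Lambda>0$. Replace $\tv$ by a small multiple of $\Gamma^{-1/2}\tv$ and transform $\al$ accordingly. Then divide $\al$ by $(1+\|\al\|^2)^{1/2}$ and absorb this factor in $\sigma$. These changes preserve Assumption \ref{a2} and turn $\|\cdot\|_{\Gamma^{-1}}$ into a multiple of the Euclidean norm. In the construction and its proofs we may therefore assume
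\[
\|\al\|\le1,\qquad \|\tv\|\le1/4\quad\text{for all }\tv\in\Omega_\theta .
\]
Choose a locally Lipschitz $V(\bfx)$ such that $\|\dot\bfx\|\le V(\bfx)$ in (\ref{plant}), (\ref{control}) whenever $\tv\in\Omega_\theta$ and $\|\tvh\|\le1$.

The algorithm consists of a polynomial model, a memory and an adaptation law. For $h=(h_0,\dots,h_{d+1})\in[-1,1]^{d+2}$ define
\begin{equation}\label{tower}
P_0(\eta)=\eta,\qquad P_{k+1}(\eta)=\Big(\frac{P_k(\eta)-h_k}{2}\Big)^{17},\quad 0\le k\le d+1 .
\end{equation}
Each $P_k$ is increasing and maps $[-1,1]$ into itself. The next lemma is an elementary relative of the division theorems of Whitney and Mather \cite{Whitney43,Mather68}.

\begin{lem}\label{division}
Under Assumption \ref{a2} there is a polynomial $R(\eta)=R(\eta;\bfx,h,t)$ of degree at most $N$, with coefficients regular in $(\bfx,h,t)$, such that for $|\eta|\le1$
\begin{gather}
P_{d+2}(\eta)=0\ \Longrightarrow\ R(\eta)=\sigma(\bfx,\eta,t),\label{root}\\
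D_1(\bfx)\le\pd_\eta\sigma\le\pd_\eta R\le D(\bfx).\label{slope}
\end{gather}
Here $D_1>0$ and $D\ge1$ are locally Lipschitz and do not depend on $h$ or $t$.
\end{lem}

Let $\rho(t)=1-e^{-t}$. The memory consists of scalars $c,q$, symmetric $d\times d$ matrices $G,\bar G$, and polynomials $w,J,\bar J$ in an auxiliary variable $\vartheta\in\Real^d$. Their degrees are at most $N,2N,2N$, and we identify them with their coefficient vectors. With $f=f(\bfx,\tv,t)$, the equations are
\begin{equation}\label{memory}
\begin{aligned}
\dot c&=V(\bfx)(\|\bfx\|+1-c)_+, &\qquad \dot q&=-q+f,\\
\dot w&=-w+\rho\,\big(R(\al^T\vartheta)-f\big), &&\\
\dot G&=-G+\rho^2\al\al^T, & \dot J&=-J+w^2,\\
\dot{\bar G}&=e^{-t}G, & \dot{\bar J}&=e^{-t}J .
\end{aligned}
\end{equation}
Initially $c=\|\bfx(0)\|$ and the other variables are zero. The pair $(G,J)$ is a polynomial version of Kreisselmeier's fading memory \cite{Kreisselmeier77}, and $(\bar G,\bar J)$ keeps the information permanently.

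The unknown signal $f$ is not needed to run (\ref{memory}). By (\ref{error}), $f=\dot\psi+\nu$ with the known signal $\nu=f(\bfx,\tvh,t)+\varphi(\psi)$. So $q$ and $w$ are realized as
\begin{equation}\label{realization}
\begin{aligned}
q&=q_I+\psi, & \dot q_I&=-q+\nu, & q_I(0)&=-\psi(\bfx(0),0),\\
w&=w_I-\rho\psi,\quad & \dot w_I&=-w+\rho\big(R(\al^T\vartheta)-\nu\big)+e^{-t}\psi,\quad & w_I(0)&=0 .
\end{aligned}
\end{equation}

The vector $h$ in $R$ is a function of
\[
s=(\bfx,c,q,G,J,\bar G,\bar J,t).
\]
For $t>0$ let $h_0(s)$ be the point $\eta\in[-1,1]$ that minimizes $|\rho\,\sigma(\bfx,\eta,t)-q|$, and let $h_0=0$ at $t=0$. The other components are supplied by the following theorem. In it, $\mu_1\ge\dots\ge\mu_d$ are the eigenvalues of $\bar G$, and $B_j=\mu_j^3\bar G$.

\begin{thm}[Exact Finite Memory]\label{thm:memory}
Let Assumption \ref{a2} hold. There are regular functions $h_1(s),\dots,h_{d+1}(s)\in[-1,1]$ and $b_j(s)\in\Real^d$, $\omega_j(s)\ge0$, $1\le j\le d$, for which the coefficients of $\rho R(\,\cdot\,;\bfx,h(s),t)$ are regular in $s$ and the following holds. Along any solution of (\ref{plant}), (\ref{control}), (\ref{memory}) with $\tv\in\Omega_\theta$ and $\|\tvh\|\le1$, for all $t>0$,
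\begin{gather}
R(\al^T\tv;\bfx,h(s),t)=f(\bfx,\tv,t),\label{exact}\\
\|B_j\tv-b_j\|\le\omega_j,\qquad\text{and}\quad \omega_j=0\ \text{ if }\ \mathrm{rank}\,\bar G\le j.\label{membership}
\end{gather}
\end{thm}

Thus the memory produces $d$ linear regressions with known error bounds, and the one whose index is the rank of $\bar G$ has no error. The rank need not be detected, since all the regressions can be used at once through dead zones \cite{Peterson82}. Put $y_j=B_j\tvh-b_j$, and let $\bar y_j$ be $y_j$ minus its projection on the ball of radius $\omega_j$ about the origin. The adaptation law is
\begin{equation}\label{adapt}
\begin{aligned}
\dot{\tvh}&=-\gamma^2\sum_{j=1}^dB_j\bar y_j, && \tvh(0)\in\Omega_\theta,\\
\dot\gamma&=\frac{\gamma^2D(\bfx)^2m}{\eps}+\sum_{j=1}^d\mu_j^4\big(1+\sqrt\Lambda-\gamma\mu_j^4\big)_+,\quad && \gamma(0)=1,
\end{aligned}
\end{equation}
where
\[
m=\min\{\|\al\|,m_1,\dots,m_d\},\qquad
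m_j=\gamma(\|y_j\|+\omega_j)+\min_{\|\ell\|\le1}\|\al-\gamma B_j\ell\|.
\]
The number $m$ is a known upper bound for $|\al^T\tvt|$. The first term of $\dot\gamma$ acts as a barrier on its integral, in the spirit of funnel control \cite{Ilchmann02}.

Eigenvalues of symmetric matrices, the projection on a ball (jointly in the point and the radius), and the minima above are locally Lipschitz. Hence (\ref{memory}), (\ref{realization}), (\ref{adapt}) is an algorithm of the form (\ref{class}) with regular $F$ and $H$.

For a given solution, let $S$ be the span of all the vectors $\al(\bfx(t),t)$. Let $\tv_\infty$ be the point of $\tv+S^\perp$ nearest to $\tvh(0)$ in the norm $\|\cdot\|_{\Gamma^{-1}}$. Our main result is stated in the original, unnormalized variables.

\begin{thm}[Exponential Convergence without Persistent Excitation]\label{thm:main}
Let Assumptions \ref{a1} and \ref{a2} hold. For all $\tv,\tvh(0)\in\Omega_\theta$ and $\bfx(0)\in\Real^n$, every maximal solution of (\ref{plant}), (\ref{control}), (\ref{memory}), (\ref{realization}), (\ref{adapt}) has the following properties.

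P1) It exists for all $t\ge0$, and all its components, including $\gamma$, are bounded.

P2) The norm $\|\tvt(t)\|_{\Gamma^{-1}}$ does not increase.

P3) With $\psi_0=\psi(\bfx(0),0)$,
\[
\|\tilde f\|_1\le\eps,\quad \|\tilde f\|_2^2\le\eps,\quad \|\psi\|_\infty\le|\psi_0|+\eps,\quad
\|\dot\psi\|_2^2+\|\varphi(\psi)\|_2^2\le2\int_0^{\psi_0}\!\varphi+\eps .
\]

P4) $\|\tvh(t)-\tv_\infty\|+|\tilde f(t)|\le Ce^{-\Lambda t}$, and $\psi,\dot\psi\to0$.

P5) If $\varphi(\psi)=K\psi$ with $0<K<\Lambda$, then $|\psi(t)-\psi_0e^{-Kt}|\le\eps$ and $|\psi(t)|\le Ce^{-Kt}$.

P6) If, for some $L>0$ and $\delta>0$,
\begin{equation}\label{IE}
\int_0^L\al(\bfx(\tau),\tau)\al(\bfx(\tau),\tau)^Td\tau\ge\delta I,
\end{equation}
then $\|\tvt(t)\|_{\Gamma^{-1}}\le e^{-\Lambda(t-t_*)}\|\tvt(0)\|_{\Gamma^{-1}}$ for all $t\geq0$.

The constants $C$ may depend on the solution. The time $t_*$ depends only on $L$, $\delta$, $\max_{[0,L]}\|\al\|$, $\Omega_\theta$, $\Gamma$ and $\Lambda$.
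\end{thm}

Theorem 2 of \cite{TPL04} requires (\ref{IE}) on every window $[t,t+L]$. Without that condition it gives exponential convergence of $\psi$ only to a neighborhood of zero. Here P1)--P5) use no excitation, and P6) uses one window.

In general nothing more can be identified. Suppose the plant depends on $\tv$ only through $\al^T\tv$. Then the same $\bfx(t)$ and $u(t)$ solve (\ref{plant}) for every parameter in $\tv+S^\perp$, so no estimator can distinguish these parameters. Moreover, $S=\Real^d$ is equivalent to (\ref{IE}) holding for some $L,\delta$.

The algorithm is only Lipschitz, even if the plant is analytic. To see that analytic algorithms do not suffice, consider
\begin{equation}\label{family}
\dot x_1=\sigma(\theta x_2)+u,\qquad \dot x_2=\dot v(t),\qquad \bfx(0)=0,\quad\theta\in[1,2].
\end{equation}
Here $v$ is not known in advance. Call $v$ a {\it pulse} if $v\in C_c^\infty(0,\infty)$, $v\not\equiv0$ and $|v|,|\dot v|\le1$. If $\sigma$ is smooth and $\sigma'>0$, then Theorem \ref{thm:main} applies with $\psi=x_1$ and $\al=x_2$. A single regular algorithm therefore identifies every $\theta$ from every pulse.

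\begin{thm}[Failure of Analytic Algorithms]\label{thm:analytic}
Let $\sigma$ be real-analytic on $\Real$ and not a polynomial. Consider any finite-dimensional algorithm
\[
\dot\bfz=F(\bfz,\bfx,t),\quad \bfz(0)=\bfz_0,\qquad u=U(\bfz,\bfx,t),\qquad \hat\theta=H(\bfz,\bfx,t),
\]
where $F,U$ are locally Lipschitz on their domain and real-analytic near $(\bfz_0,0,0)$, and $H$ is arbitrary. Then there are two different parameters, and a pulse for each, such that the two closed loops with (\ref{family}) coincide from some time on. In particular, $\hat\theta(t)\to\theta$ fails for at least one of them.
\end{thm}

The excluded case of polynomial $\sigma$ is separable. Theorem \ref{thm:analytic} is similar in spirit to the nonexistence of finite-dimensional filters for the cubic sensor \cite{Hazewinkel83}, though it concerns a different, deterministic problem.

\section{Examples}

{\it Example 1. Regulation that extinguishes the regressor.} Let
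\[
\dot x_1=x_2,\qquad \dot x_2=\tanh(\theta_1x_1+\theta_2x_2)+u,
\]
with $\psi=x_1+x_2$ and $\varphi(\psi)=\psi$. Assumption \ref{a1} holds because $\dot x_1=-x_1+\psi$. Assumption \ref{a2} holds with $\al=\bfx$ and $\sigma=x_2+\tanh\eta$.

The algorithm of \cite{TPL04}, with its optional term $\beta$ set to zero, realizes $\dot{\tvh}=-\Gamma\al\tilde f$ and gives $\psi\in L_2$. Hence $\bfx\in L_2$. Since $|\tilde f|\le\|\bfx\|\|\tvt\|$,
\[
\|\tvt(t)\|\ge\|\tvt(0)\|\exp\big(-\|\Gamma\|\,\|\bfx\|_2^2\big),
\]
so its estimate converges to $\tv$ only if it starts there.

Now use the algorithm of Section 3, with $x_1(0)=0$ and $x_2(0)\ne0$. The trajectory leaves the $x_2$-axis at once, so (\ref{IE}) holds. Both parameters are identified at rate $\Lambda$ while $\bfx\to0$, and no probing signal is used.

\medskip
{\it Example 2. An unsolvable realizability equation.} Let
\[
\dot x_1=\tanh(\theta x_2)+u,\qquad \dot x_2=-x_2+\sin(\theta x_1),
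\]
with $\psi=x_1$ and $\al=x_2$. Both equations are uncertain. For $\beta=0$ the realizability condition of \cite{TPL04} asks for a function with gradient $(0,x_1)$, and there is none. Assumptions \ref{a1} and \ref{a2} hold, however. Theorem \ref{thm:main} gives $x_1\to0$ from every initial state, and exponential identification of $\theta$ whenever $x_2\not\equiv0$.

\section{Conclusion}

Under Assumptions \ref{a1} and \ref{a2} and with known a priori bounds, a non-separable monotone parametrization needs no more excitation than a linear one. A finite-dimensional Lipschitz algorithm with bounded signals recovers the component of the parameter along the span of the regressor, at a prescribed rate and with non-increasing error. In general an analytic algorithm cannot do this.

The result settles existence and does not give a practical design. The algorithm has $\exp(O(d^2))$ states, with large constants. The functions $h_k$ $(k\geq1)$, $b_j$ and $\omega_j$ are defined by infima over sets that we do not describe in closed form. We have not treated persistent noise, drifting parameters or nonsmooth $\sigma$. We also leave open the least possible dimension, and whether the algorithm can be made $C^\infty$.

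\section{Appendix}

{\it Proof of Lemma \ref{division}.} Put $N_{d+2}=1$ and $N_k=17N_{k+1}+2$. Then $17^kN_k\le N_0=(9\cdot17^{d+2}-1)/8\le N$. We construct functions $\sigma_k\in C^{N_k}[-5,5]$ that are regular in $(\bfx,h,t)$ as maps into this space. Start with $\sigma_0=\sigma(\bfx,\cdot,t)$.

Given $\sigma_k$, put $M=N_k-1$. The shifted function $g=\sigma_k(h_k+\cdot)$ is regular as a map into $C^M[-4,4]$; one derivative is spent on the Lipschitz dependence on $h_k$. Let $T_k$ be the Taylor polynomial of $g$ at $0$ of degree $M-1=17N_{k+1}$. Set
\[
E=g-T_k,\qquad \sigma_{k+1}(p)=E(2p^{1/17}),\quad |p|\le5,
\]
using the real root. We have $|E^{(i)}(v)|\le\|g\|_{C^M}|v|^{M-i}$ for $i\le M$. For $p\ne0$ and $l\le N_{k+1}$, the derivative $\sigma_{k+1}^{(l)}(p)$ is a fixed linear combination of the terms $E^{(i)}(2p^{1/17})p^{i/17-l}$, $i\le l$. Therefore
\[
|\sigma_{k+1}^{(l)}(p)|\le\mathrm{const}\cdot\|g\|_{C^M}|p|^{M/17-l}.
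\]
The exponent is positive, so $\sigma_{k+1}\in C^{N_{k+1}}[-5,5]$ and $\sigma_{k+1}(0)=0$. The map $g\mapsto(T_k,\sigma_{k+1})$ is linear and bounded, and so it preserves regularity.

For $|\eta|\le1$ the construction gives $\sigma_k(P_k)=T_k(P_k-h_k)+\sigma_{k+1}(P_{k+1})$. Choose a locally Lipschitz $K_0(\bfx)$ that dominates $|\sigma_{d+2}^{(1)}|$ for all $h,t$, and define
\[
R=\sum_{k=0}^{d+1}T_k(P_k-h_k)+K_0P_{d+2}.
\]
This polynomial has regular coefficients and degree at most $N$. On $[-1,1]$,
\[
R-\sigma=K_0P_{d+2}-\sigma_{d+2}(P_{d+2}).
\]
The right side vanishes where $P_{d+2}=0$ and is nondecreasing in $\eta$. This proves (\ref{root}) and the middle inequality in (\ref{slope}). The outer inequalities follow from Assumption \ref{a2} and the bounds on the coefficients. \done

{\it Admissible pairs.} To avoid a circular definition of $h$, we first describe a set that does not depend on its choice. Take $\|\tv\|\le1/4$ and any Lipschitz path $\bfx$ on $[0,t]$, $t>0$, with $\|\dot\bfx\|\le V(\bfx)$ almost everywhere. Run (\ref{memory}) with $R$ replaced by any bounded measurable family of polynomials $R_\tau$ of degree at most $N$ such that
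\begin{equation}\label{admissible}
R_\tau\big(\al(\bfx(\tau),\tau)^T\tv\big)=f(\bfx(\tau),\tv,\tau),\qquad
D_1(\bfx(\tau))\le\pd_\eta R_\tau\le D(\bfx(\tau))\ \text{ on }[-1,1].
\end{equation}
Let $Z$ be the set of all pairs $(s(t),\tv)$ obtained in this way.

On $Z$ we have $0\le G,\bar G\le I$, and $J,\bar J$ are nonnegative polynomials. The variable $c$ is nondecreasing, and $\dot c\ge V(\bfx)$ whenever $c\le\|\bfx\|$. It follows that
\begin{equation}\label{cbound}
\max_{\tau\le t}\|\bfx(\tau)\|\le c(t)\le1+\max_{\tau\le t}\|\bfx(\tau)\| .
\end{equation}

Write $|s|$ for the Euclidean norm of $s$ without its time coordinate. Primes mark the quantities belonging to a second pair $(s',\tv')$, and $\Delta$ is the Euclidean distance between $s$ and $s'$, time included. Until the end of the proof of Theorem \ref{thm:memory}, estimates are made for $|s|,|s'|\le\varrho$ with $\varrho$ arbitrary. The letter $C$ denotes constants that depend only on $\varrho$ and the design data.

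\begin{lem}\label{information}
For $(s,\tv)\in Z$ and $\|v\|\le1/2$,
\begin{gather}
|q-\rho f|\le C\rho^2,\qquad \rho|\al^Tv|\le C(v^TGv)^{1/5},\label{present}\\
J(\tv+v)\le Cv^TGv,\qquad (v^TGv)^{5/2}\le C\|v\|^3J(\tv+v).\label{twosided}
\end{gather}
The inequalities (\ref{twosided}) also hold for $(\bar G,\bar J)$.
\end{lem}

{\it Proof.} By (\ref{cbound}), the signals $f$ and $\rho\al$ are $C_0$-Lipschitz on $[0,t]$, with $C_0\ge1$ depending only on $\varrho$. Hence
\[
|q-\rho f|\le C_0\int_0^t\tau e^{-\tau}d\tau=C_0(\rho-te^{-t})\le C_0\rho^2 .
\]
Evaluate $w$ and $J$ at $\vartheta=\tv+v$, and put $a=\rho\al^Tv$. By (\ref{admissible}), $\dot w=-w+\kappa a$ with $C^{-1}\le\kappa\le C$. Consequently
\[
\frac{d}{dt}(J+2w^2)=-J-3w^2+4\kappa aw\le-(J+2w^2)+4\kappa^2a^2 .
\]
Since $v^TG(t)v=\int_0^te^{\tau-t}a^2d\tau$, the first inequality in (\ref{twosided}) follows.

Next let $A=|a(t)|>0$ and $l=A/(2C_0\|v\|)$. Since $a(0)=0$ and $A\le\|v\|$, we have $l\le\min(t,1)/2$. On $[t-l,t]$ the function $a$ keeps its sign and $|a|\ge A/2$. So $e^{\tau-t}w(\tau)$ is monotone there, with slope at least $A/C$ in absolute value. This gives
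\[
J(t)\ge\int_{t-l}^t\big(e^{\tau-t}w(\tau)\big)^2d\tau\ge\frac{A^2l^3}{12C^2}.
\]
Thus $|a(t)|^5\le C\|v\|^3J(t)$, which is also true if $A=0$. Together with the upper bound on $J$, this completes the proof of (\ref{present}).

The same estimate holds at every $\tau\le t$, and $J(\tau)\le e^{t-\tau}J(t)$. Therefore
\[
v^TG(t)v\le C\|v\|^{6/5}J(t)^{2/5}\int_0^te^{-3(t-\tau)/5}d\tau,
\]
which proves the second inequality in (\ref{twosided}). For $(\bar G,\bar J)$, integrate the bounds $J\le Cv^TGv$ and $v^TGv\le C\|v\|^{6/5}J^{2/5}$ against $e^{-\tau}d\tau$, and apply H\"older's inequality to the second. \done

Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $G$, and set $\lambda_{d+1}=\mu_{d+1}=0$. By Weyl's inequality, $|\lambda_j-\lambda_j'|\le\Delta$ and $|\mu_j-\mu_j'|\le\Delta$.

\begin{lem}\label{comparison}
Let $(s,\tv),(s',\tv')\in Z$ and $1\le j\le d$. In an ordered orthonormal eigenbasis of $G$, write $\tv'-\tv=v+v_\perp$, where $v$ collects the first $j$ coordinates. Then
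\[
\lambda_j^3\|v\|\le C\Big(\Delta+\sqrt{\lambda'_{j+1}}\Big).
\]
The same holds with $\bar G,\mu$ in place of $G,\lambda$.
\end{lem}

{\it Proof.} The claim is trivial if $v=0$ or $\Delta\ge\lambda_j/2$. Otherwise $\lambda_j'\ge\lambda_j/2>0$. Also $\|G'v_\perp\|\le\lambda_{j+1}+\Delta\le\lambda'_{j+1}+2\Delta$. Expanding $v_\perp$ in an eigenbasis of $G'$, we find
\[
v_\perp^TG'v_\perp\le\frac{\|G'v_\perp\|^2}{\lambda_j'}+\lambda'_{j+1}\le\frac{16\Delta^2}{\lambda_j}+3\lambda'_{j+1}.
\]
We have $J(\tv)=0\le J'(\tv)$ and $\tv+v=\tv'-v_\perp$. Hence
\[
J(\tv+v)\le(J-J')(\tv+v)-(J-J')(\tv)+J'(\tv'-v_\perp).
\]
The polynomial $J-J'$ is $C\Delta$-Lipschitz on the unit ball. Apply (\ref{twosided}) to both pairs to obtain
\[
\lambda_j^{5/2}\|v\|^2\le C\big(\Delta\|v\|+\Delta^2/\lambda_j+\lambda'_{j+1}\big).
\]
Multiply by $\lambda_j^{7/2}$ and use $\lambda_j\le1$. The number $X=\lambda_j^3\|v\|$ then satisfies $X^2\le C(\Delta X+\Delta^2+\lambda'_{j+1})$, and the claim follows. The argument for $(\bar G,\bar J)$ is identical. \done

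The last lemma is McShane's extension formula \cite{McShane34} with an error term.

\begin{lem}\label{extension}
Let $Y\subset Z$, $p:Y\to[-1,1]$ and $e:Y\to[0,\infty)$. Suppose that $|p-p'|\le C(\Delta+e+e')$ on $Y$. Then there is a regular function $h(s)\in[-1,1]$, defined for all $s$, such that $|p-h|\le Ce$ on $Y$.
\end{lem}

{\it Proof.} For $i=0,1,\dots$ let $C_i>0$ be the constant of the hypothesis for $\varrho=i+1$. Define $h^{[i]}(s)$ by truncating
\[
\inf\big\{p'+C_i(\Delta+e'):\ (s',\tv')\in Y,\ |s'|\le i+1\big\}
\]
to $[-1,1]$, with value $1$ if the set is empty. This function is $C_i$-Lipschitz. For $(s,\tv)\in Y$ with $|s|\le i+1$, the infimum lies between $p-C_ie$ and $p+C_ie$. Now take $h=\sum_i\big(1-\big||s|-i\big|\big)_+h^{[i]}$. \done

{\it Proof of Theorem \ref{thm:memory}.}

{\it Step 1: the function $h_0$.} For $t>0$ its definition gives
\[
\big(\rho\,\sigma(\bfx,h_0,t)-q\big)(\eta-h_0)\ge0\qquad\text{for all }|\eta|\le1 .
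\]
Use this with $\eta=h_0'$, and add the corresponding inequality for $s'$ with $\eta=h_0$. The result is $\rho D_1(\bfx)|h_0-h_0'|^2\le C\Delta|h_0-h_0'|$. So, for arbitrary $s,s'$,
\begin{equation}\label{h0}
\rho|h_0-h_0'|\le C\Delta .
\end{equation}
This is also true if $t=0$ or $t'=0$, since then $\rho\le\Delta$. By (\ref{h0}) and Lemma \ref{division}, $\rho R$ has regular coefficients for any regular $h_1,\dots,h_{d+1}$ with values in $[-1,1]$.

On $Z$ put $p_0=\al^T\tv$. The number $\sigma(\bfx,h_0,t)$ is the projection of $q/\rho$ on an interval containing $f$. Hence (\ref{present}) and (\ref{slope}) give
\begin{equation}\label{coarse}
|p_0-h_0|\le C\rho .
\end{equation}

{\it Step 2: the functions $h_1,\dots,h_{d+1}$.} Put $e_j=\lambda_j^{1/5}$ and $E_j=\Delta+e_j+e_j'$, and set $\lambda_0=1$. In the notation of Lemma \ref{comparison}, inequality (\ref{present}) gives
\[
\rho|p_0-p_0'|\le C\Delta+\|v\|+\rho|\al^Tv_\perp|\le C\Delta+\|v\|+Ce_{j+1}.
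\]
For $j=0$ this holds with $v=0$. By Lemma \ref{comparison},
\begin{equation}\label{p0}
\rho\lambda_j^3|p_0-p_0'|\le CE_{j+1},\qquad 0\le j\le d .
\end{equation}

Once $h_0,\dots,h_{k-1}$ are chosen, $p_k=P_k(p_0)$ is a function from $Z$ to $[-1,1]$. We choose the $h_k$ inductively so that, for $1\le k\le d+1$,
\begin{equation}\label{induction}
|p_k-p_k'|\le CE_k,\qquad \lambda_j^3|p_k-p_k'|\le CE_{j+1}\quad(1\le j\le d).
\end{equation}
The mean value theorem applied to (\ref{tower}) gives
\begin{equation}\label{mvt}
|p_{k+1}-p_{k+1}'|\le C\max\big(|p_k-h_k|,|p_k'-h_k'|\big)^{16}\big(|p_k-p_k'|+|h_k-h_k'|\big).
\end{equation}
For $k=0$ the sixteenth power is at most $C(\rho+\Delta)$, by (\ref{coarse}). With (\ref{h0}) we get $|p_1-p_1'|\le C(\Delta+\rho|p_0-p_0'|)$. So (\ref{p0}) proves (\ref{induction}) for $k=1$.

Suppose (\ref{induction}) holds for $k$. Its first inequality and Lemma \ref{extension} provide a regular $h_k$ with
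\begin{equation}\label{hk}
|p_k-h_k|\le Ce_k\quad\text{on }Z .
\end{equation}
Let $k\le d$. From (\ref{mvt}) we have $|p_{k+1}-p'_{k+1}|\le C(|p_k-p_k'|+\Delta)$, so the second inequality in (\ref{induction}) passes to $k+1$. By (\ref{hk}), the sixteenth power in (\ref{mvt}) is at most $C\max(\lambda_k,\lambda_k')^3\le C(\lambda_k^3+\Delta)$. Therefore
\[
|p_{k+1}-p'_{k+1}|\le C\big(\Delta+\lambda_k^3|p_k-p_k'|\big)\le CE_{k+1},
\]
and the induction is complete.

Since $e_{d+1}=0$, (\ref{hk}) gives $p_{d+1}=h_{d+1}$, that is, $P_{d+2}(p_0)=0$. By (\ref{root}), identity (\ref{exact}) holds on $Z$.

{\it Step 3: the actual memory stays in $Z$.} Fix $\tv$ and the path $\bfx$ of a solution as in the theorem, on a compact interval starting at $0$. For the purpose of the proof only, run (\ref{memory}) along this path with the corrected polynomial
\[
R(\,\cdot\,;\bfx,h(s),t)+\big[f(\bfx,\tv,t)-R(\al^T\tv;\bfx,h(s),t)\big].
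\]
By Step 1 this differential equation is locally Lipschitz in the memory variables. Its solution exists on the whole interval, because $h$ takes values in a cube and so the inputs of the filters are bounded.

The corrected polynomial satisfies (\ref{admissible}), so $(s(t),\tv)\in Z$ for $t>0$. By Step 2 the correction is zero. This solution therefore solves the uncorrected equations, and by uniqueness it is the actual memory. This proves (\ref{exact}).

{\it Step 4: the functions $b_j,\omega_j$.} Let $Z_j\subset Z$ consist of the pairs with $\mu_{j+1}=0$. For $(s,\tv)\in Z$ and $(s',\tv')\in Z_j$ we have $\mu_{j+1}\le\Delta$. Lemma \ref{comparison} for $\bar G$ then gives
\begin{equation}\label{Btheta}
\|B_j\tv-B_j'\tv'\|\le\|B_j-B_j'\|+\mu_j^3\|v\|+\mu_{j+1}\le C\Delta .
\end{equation}
Apply Lemma \ref{extension} to each component of $B_j\tv$, with $Y=Z_j$ and $e=0$. We obtain a bounded regular $b_j$ that equals $B_j\tv$ on $Z_j$.

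Let $\delta_j(s)$ be the smaller of $1$ and the distance from $s$ to the set of states occurring in $Z_j$. We claim that $\|B_j\tv-b_j(s)\|\le C\delta_j(s)$ on $Z$. If $\delta_j=1$, this follows from boundedness. If $\delta_j<1$, choose $(s',\tv')\in Z_j$ with $\Delta<1$ arbitrarily close to $\delta_j$. Then use (\ref{Btheta}) and the Lipschitz bound for $b_j$, both with $\varrho+1$ in place of $\varrho$.

Finally put $\omega_j=C_*(|s|)\delta_j(s)$, where $C_*(\varrho)$ is a locally Lipschitz majorant of the constant in the claim. Then (\ref{membership}) holds on $Z$, and by Step 3 it holds along solutions. \done

{\it Proof of Theorem \ref{thm:main}.} We work in the normalized variables. Let $[0,T)$ be the interval of existence of a maximal solution.

{\it Monotonicity.} As long as $\|\tvh\|\le1$, Theorem \ref{thm:memory} applies and gives
\[
\tvt^TB_j\bar y_j=\big(y_j-(B_j\tv-b_j)\big)^T\bar y_j\ge(\|y_j\|-\omega_j)\|\bar y_j\|=\|\bar y_j\|^2 .
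\]
Hence
\begin{equation}\label{lyap}
\frac12\frac d{dt}\|\tvt\|^2\le-\gamma^2\sum_j\|\bar y_j\|^2 .
\end{equation}
So $\|\tvt\|\le1/2$ and $\|\tvh\|\le3/4$. By continuity the restriction $\|\tvh\|\le1$ is never violated, and P2) holds on $[0,T)$.

{\it Integral bounds.} For $\|\ell\|\le1$ write $\al^T\tvt=\gamma\ell^TB_j\tvt+(\al-\gamma B_j\ell)^T\tvt$. With (\ref{membership}) this shows that $|\al^T\tvt|\le m\le1$. By (\ref{slope}), both $|\tilde f|$ and $\tilde f^2$ are at most $D^2m$. By (\ref{adapt}),
\[
\int_0^tD^2m\,d\tau\le\eps\int_0^t\frac{\dot\gamma}{\gamma^2}\,d\tau\le\eps .
\]
Equation (\ref{error}) gives $\frac d{dt}|\psi|\le|\tilde f|$ almost everywhere, and
\[
\dot\psi^2+\varphi(\psi)^2=\tilde f^2-2\frac d{dt}\int_0^\psi\varphi .
\]
Integration proves P3) on $[0,T)$. By Assumption \ref{a1}, $\bfx$ is bounded. By (\ref{memory}), (\ref{realization}) and (\ref{cbound}), so are all the memory variables.

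{\it Boundedness of $\gamma$.} We have
\begin{equation}\label{gram}
\bar G(t)=\int_0^t\chi(t,\tau)\,\al\al^T(\tau)\,d\tau,\qquad \chi(t,\tau)=\rho(\tau)^2\int_\tau^te^{\tau-2\varsigma}d\varsigma .
\end{equation}
The weight is positive for $0<\tau<t$. So the range of the nondecreasing matrix $\bar G(t)$ is the span of the regressors seen up to time $t$. Let $r=\dim S$. If $r=0$, then $\al\equiv0$ and $\tilde f\equiv0$, while $\gamma\equiv1$ and $\tvh\equiv\tv_\infty$.

Suppose $r\ge1$. Choose $t_1\in(0,T)$ such that $\bar G(t_1)$ has range $S$, and put $\beta=\mu_r(t_1)^4>0$. Let $\Pi$ be the orthogonal projector on $S$. Since $\dot{\tvh}\in S$ at all times, $(I-\Pi)\tvt$ is constant and $\Pi\tvt=\tvh-\tv_\infty$. By (\ref{membership}), $\omega_r=0$ and $\bar y_r=y_r=B_r\tvt$. For $t\ge t_1$ the least eigenvalue of $B_r$ on $S$ is $\mu_r^4\ge\beta$. So (\ref{lyap}) yields
\begin{equation}\label{decay}
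\|\Pi\tvt(t)\|\le\|\Pi\tvt(t_2)\|\exp\Big(-\int_{t_2}^t\gamma^2\mu_r^8\,d\tau\Big),\qquad t\ge t_2\ge t_1 .
\end{equation}

If $\gamma\beta\le1+\sqrt\Lambda$ throughout $[t_1,T)$, then $\gamma$ is bounded. Otherwise $\gamma\beta>1+\sqrt\Lambda$ from some time $t_2\ge t_1$ on. From that time the sum in the equation for $\gamma$ vanishes. Also $\al=\gamma B_r\ell$ for some $\|\ell\|\le1$, so $m\le m_r\le\gamma\|\Pi\tvt\|$. By (\ref{decay}),
\[
\frac{\dot\gamma}{\gamma}\le\frac{\sup D^2}{\eps}\,\gamma^2\exp\Big(-\beta^2\int_{t_2}^t\gamma^2d\tau\Big),
\]
where the supremum is taken along the solution. The integral of the right side is at most $\sup D^2/(\eps\beta^2)$. Thus $\gamma$ is bounded in every case. The whole solution is bounded, so $T=\infty$. This proves P1)--P3).

{\it Rate.} For $r\geq1$ the product $\gamma\mu_r^4$ is nondecreasing. If $t\ge t_1$ and $\gamma\mu_r^4\le\sqrt\Lambda$, then (\ref{adapt}) gives $\dot\gamma\ge\beta$. Hence
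\begin{equation}\label{tstar}
\gamma^2\mu_r^8\ge\Lambda\qquad\text{for }t\ge t_*:=t_1+\sqrt\Lambda/\beta^2 .
\end{equation}
Together with (\ref{decay}) and $|\tilde f|\le D\|\Pi\tvt\|$, this gives the estimate in P4).

For any $r$, the function $\varphi(\psi)$ lies in $L_2$ and has a bounded derivative. By Barbalat's lemma it tends to zero. Since $\psi$ is bounded and $\varphi$ vanishes only at zero, $\psi\to0$. Then $\dot\psi\to0$ by (\ref{error}). Property P5) follows from P3), P4) and
\[
\psi(t)=\psi_0e^{-Kt}-\int_0^te^{-K(t-\tau)}\tilde f(\tau)\,d\tau .
\]

Finally assume (\ref{IE}). After normalization it holds with some $\delta_0>0$ that depends only on $\delta$, $\max_{[0,L]}\|\al\|$, $\Omega_\theta$ and $\Gamma$. The interval $[0,\delta_0/2]$ contributes at most $(\delta_0/2)I$ to the integral. On $[\delta_0/2,L]$ the weight $\chi(L+1,\cdot)$ in (\ref{gram}) has a positive minimum. So $r=d$, and we may take $t_1=L+1$, with $\beta$ bounded below in terms of $L$ and $\delta_0$. Now P2), (\ref{decay}) and (\ref{tstar}) give P6). \done

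{\it Proof of Theorem \ref{thm:analytic}.} In this proof $\sigma'$ denotes the derivative. Put $\xi=(\bfz,x_1,t)$. Since $x_2=v$, the closed loop is
\[
\dot\xi=A(\xi,v)+\bfe\,\sigma(\theta v),
\]
where $\bfe$ is the unit vector along $x_1$ and $A$ does not depend on $\theta$. Choose $T>0$ and $a_0\in(0,1)$ so small that the following holds. For all $\theta\in[1,2]$ and all continuous inputs with $|v|\le a_0$, the solution on $[0,T]$ stays in a compact set $\mathcal K$, and $A$ is analytic near $\mathcal K\times[-a_0,a_0]$.

Let $\mathcal V$ be the set of nonzero $v\in C_c^\infty(0,T)$ with $|v|<a_0$ and $|\dot v|<1$. Let $\mathcal E(v,\theta)=\xi(T)$. After time $T$ the equations involve neither $v$ nor $\theta$. So it suffices to find two points of $\mathcal V\times(1,2)$ with different $\theta$ and equal $\mathcal E$.

Let $\Phi(t)$ be the transition matrix from $t$ to $T$ of the linearized equation, and put
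\[
b(t,a)=\Phi(t)\big(\pd_vA(\xi(t),a)+\bfe\,\theta\sigma'(\theta a)\big).
\]
The range of $\pd_v\mathcal E$ is $W=\mathrm{span}\{b(t,v(t)):0<t<T\}$, and
\begin{equation}\label{dtheta}
\pd_\theta\mathcal E=\int_0^T\Phi(t)\bfe\;v(t)\,\sigma'(\theta v(t))\,dt .
\end{equation}
Let $r$ be the maximum of $\dim W$ over $\mathcal V\times(1,2)$. We claim that $\pd_\theta\mathcal E\in W$ wherever $\dim W=r$.

The claim implies the theorem. At a maximizing point choose $v_1,\dots,v_r\in C_c^\infty(0,T)$ whose images under $\pd_v\mathcal E$ form a basis of $W$. Near that point the map $(y,\theta)\mapsto\mathcal E(v+\sum y_iv_i,\theta)$ of $r+1$ variables has constant rank $r$, and its derivative in $y$ is injective. By the constant rank theorem, it is constant on a curve along which $\theta$ varies.

Suppose the claim fails at $(v,\theta_0)$. Choose $t_1,\dots,t_r$ such that the vectors $b(t_i,v(t_i))$ form a basis of $W$. By (\ref{dtheta}) and continuity, $\Phi(t_0)\bfe\notin W$ for some $t_0\in(0,T)$ different from these times. Select $r+1$ rows such that the corresponding minor
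\[
\mathcal L(y)=\det\big[b(t_1,v(t_1)),\dots,b(t_r,v(t_r)),y\big]
\]
is nonzero at $y=\Phi(t_0)\bfe$. Keep the times and rows fixed, and form $\xi,\Phi,b,\mathcal L$ for the input $\zeta v$, $0<\zeta\le1$, and any $\theta\in(1,2)$. We show that
\begin{equation}\label{annihilate}
\mathcal L(b(t_0,a))=0\qquad\text{for all }|a|<a_0 .
\end{equation}

Take nonzero $v^{[k]}\in C_c^\infty(0,T)$ with $|v^{[k]}|<a_0$ and $v^{[k]}(t_0)=a$, equal to $\zeta v$ outside the $1/k$-neighborhood of $t_0$. For the input $\varsigma v^{[k]}$ consider the chosen minor of the $r+1$ vectors $b(t_i,\varsigma v^{[k]}(t_i))$, $0\le i\le r$. It is analytic in $\varsigma\in[0,1]$, by analytic dependence of solutions on parameters. For small $\varsigma>0$ the input belongs to $\mathcal V$, so the minor vanishes by the definition of $r$. Hence it vanishes at $\varsigma=1$. As $k\to\infty$, the inputs $v^{[k]}$ converge boundedly and in $L_1$ to $\zeta v$, so $\xi$ and $\Phi$ converge uniformly. This proves (\ref{annihilate}).

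With $p(\zeta,\theta)=\mathcal L(\Phi(t_0)\bfe)$, identity (\ref{annihilate}) reads
\[
p(\zeta,\theta)\,\theta\sigma'(\theta a)=-\mathcal L\big(\Phi(t_0)\,\pd_vA(\xi(t_0),a)\big).
\]
Both sides are analytic in $\zeta\in[0,1]$. For each $\theta$ near $\theta_0$ we have $p(1,\theta)\ne0$, so $p(\cdot,\theta)$ has a nonzero Taylor coefficient at $\zeta=0$. Compare that coefficient on the two sides. At $\zeta=0$ the point $\xi(t_0)=\xi_*$ does not depend on $\theta$. It follows that $a\mapsto\sigma'(\theta a)$ is a finite linear combination of functions from one fixed countable family, namely the components of all $\xi$-derivatives of $\pd_vA(\xi,a)$ at $\xi_*$, order zero included.

On the other hand, the functions $a\mapsto\sigma'(\theta a)$, $\theta>0$, are linearly independent. Indeed, $\sigma'$ has infinitely many nonzero Taylor coefficients at zero. A relation $\sum c_i\sigma'(\theta_ia)=0$ with distinct $\theta_i$ and nonzero $c_i$ would give $\sum c_i\theta_i^k=0$ for infinitely many $k$. This is impossible, because the term with the largest $\theta_i$ dominates. A space of countable dimension cannot contain uncountably many independent functions, and the claim follows. \done

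\end{document}
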